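# SPARSE SENSOR SCHEDULES FOR MULTIPLE HYPOTHESIS TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many sensors, and how many switches between them, are needed to acquire information about $K$ hypotheses. Sensors are stationary and conditionally independent, with arbitrary output distributions. Every open loop schedule is shown to lie within Le Cam distance $\epsilon$ of a randomized open loop schedule that is no longer and uses $K(\epsilon^{-1}\log K)^{O(1)}$ sensors. The bound does not depend on the horizon or on the number of available sensors, and the sparse schedule is sampled using only pairwise Bhattacharyya coefficients. Every feedback policy can likewise be replaced by one that switches sensors at most this many times. The dependence on $K$ is optimal up to logarithmic factors. Randomization is essential: a fixed set of sensors that serves all decision problems may have to be exponentially large.

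## I. Introduction

**The problem:** Tenney [1] studied the scheduling of mutually exclusive sensors under an *obscurity* cost, a weighted sum of terms $(\pi_k\pi_\ell)^{1/2}$ in the posterior probabilities. Each term is an eigenfunction of the expected Bayes update. A sensor is therefore summarized by one coefficient per pair of hypotheses, and some sensors can be discarded as superfluous. Optimal schedules may still mix many sensors by arbitrarily fast time sharing.

The pairwise coefficients do not determine the probability of error or other Bayes risks. We show that they nevertheless determine how to discard all but about $K$ of the sensors in a schedule while nearly preserving every bounded risk.

**Applications:** The number of sensors matters when each must be installed or calibrated. The number of switches matters when an instrument must be repointed. For a decision made at the end of the horizon, our bounds on both are independent of the sampling rate.

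**Perspective:** The closest earlier results concern spectral sparsification [2–4]. Suppose the sensors are Gaussian, with covariances that do not depend on the hypothesis. A schedule is then described by a sum of $K\times K$ Gram matrices, and these results reduce the sum to $O(K/\epsilon^2)$ terms. Online sampling is treated in [5], and sparsification of nonquadratic objectives in [6]. For general sensors, preserving a matrix or an objective does not suffice, because Bayes risks depend on the whole distribution of the likelihood vector.

Comparison theorems for general experiments [7] hold the experiments fixed and let the number of repetitions grow. Work on limited adaptivity [8,9] counts rounds, each of which may use any number of sensors. We know of no earlier nearly linear sparsification theorem for general experiments at a finite horizon.

Several ingredients are borrowed. Separating small from large likelihood increments is classical [10]. Completing an embedded martingale to a Gaussian vector is an idea found in [11], and serving adaptive requests from a Gaussian budget in [12]. Symmetrization followed by a Gaussian multiplier is standard [13]. Our sampling weights are a smooth variant of clustering by exponential shifts [14]. The main new device is a chain of Gaussian accounts, which converts outputs of some sensors into outputs of others, causally and almost without loss.

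**Overview:** Section II states the theorem, and Section III constructs the schedule. Section IV reduces its analysis to a coupling problem, which Section V solves. Section VI gives two examples that limit possible improvements.

## II. Problem Statement

**Hypotheses and observations:** There are $K\ge2$ hypotheses $H_k$ and finitely many sensors. Under $H_k$, each use of sensor $j$ returns an independent sample from a distribution $p_{jk}$ on a standard Borel space. The same symbol denotes its density. Write

$$h^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \alpha_j(k,\ell)=1-\tfrac12h^2(p_{jk},p_{j\ell}).$$

The Bhattacharyya coefficients $\alpha_j(k,\ell)$ are the eigenvalues in [1].

**Policies:** A policy with horizon $T$ selects sensors $j_1,\dots,j_T$ using earlier outputs and a random seed. It is *open loop* if its selections depend only on the seed. Its *record* consists of the seed and the outputs.

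A *dwell* is a run of observations from one sensor, with length chosen before the run begins. The number of dwells bounds both the number of sensors used and the number of switches.

**Definition:** Two policies are *within Le Cam distance $\epsilon$* if the record of each can be transformed into a simulation of the other's record, with total variation error at most $\epsilon$ under every $H_k$. The transformations may be randomized but may not depend on $k$.

For a loss in $[0,1]$, any risk function attainable with one such policy is attainable within $\epsilon$ with the other.

**Theorem 1:** There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$, let $1\le T_0\le T$ be integers, and put $N=K+\log(T/T_0)$. For every policy $\Pi$ with horizon $T$ there is a randomized policy $\Pi^*$ such that:

a) $\Pi^*$ makes at most $T$ observations, in at most $CN(\epsilon^{-1}\log N)^{37}$ dwells.

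b) $\Pi$ and $\Pi^*$ are within Le Cam distance $\epsilon$.

c) In the simulation of $\Pi$, the first $t$ outputs are computed from the seed and the first $\max(t,T_0)$ observations of $\Pi^*$.

d) If $\Pi$ is open loop, so is $\Pi^*$. The distribution of its schedule then depends on the sensors only through the $\alpha_j(k,\ell)$.

Taking $T_0=T$ gives $N=K$ and removes the horizon from the bound. Taking $T_0=1$ gives a simulation with no delay.

**Corollary 1a:** Fix a prior and a terminal loss in $[0,1]$. The least open loop Bayes risk at horizon $T$ is attained within $\epsilon$ by a deterministic schedule with at most $CK(\epsilon^{-1}\log K)^{37}$ sensors. The least feedback risk is attained within $\epsilon$ by a policy with at most that many dwells.

**Proof:** Apply Theorem 1 to an optimal policy, with $T_0=T$. The Bayes risk is an average over the seed, so some seed does at least as well. □

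**Corollary 1b:** Let $v(\pi)=\sum b_{k\ell}(\pi_k\pi_\ell)^{1/2}$ with $b_{k\ell}\ge0$, and take $T_0=1$. For every prior $\pi(0)$ and every $t\le T$, the posteriors of $\Pi^*$ and $\Pi$ satisfy

$$E\,v(\pi^*(t))\le E\,v(\pi(t))+2\sqrt{2\epsilon}\;v(\pi(0)).$$

**Proof:** The expectation of each term is its initial value times the Bhattacharyya coefficient of the data up to time $t$. Passing from real to simulated data can only increase that coefficient. Changing either distribution by $\epsilon$ in total variation changes it by at most $\sqrt{2\epsilon}$. □

## III. Construction of the Sparse Schedule

**Conventions:** Put $\nu=\lceil C_0\epsilon^{-1}\log N\rceil$, where $C_0$ is a sufficiently large absolute constant. The constants $c>0$ and those in $O(\cdot)$ are absolute and do not depend on $C_0$. An event is *negligible* if its probability is at most $(N\nu)^{O(1)}e^{-c\nu}$. Even $K$ times such a probability is $O(1/\nu)$.

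Until the last part of Section V, $\Pi$ is a deterministic policy with horizon $T'\le T$. We build a policy $\Pi^\circ$ that steps through $\Pi$, feeding it simulated outputs $Y_1,\dots,Y_{T'}$. At step $t$, $\Pi$ requests a sensor $j_t$. Abbreviate $p_{tk}=p_{j_tk}$ and $h_t^2(k,\ell)=h^2(p_{tk},p_{t\ell})$.

**Weights:** Define

$$u_t(k,\ell)=\Big(\frac1{4\nu}\sum_{r\le t}h_r^2(k,\ell)\Big)^{1/2},\qquad \Phi_t(k)=\sum_\ell e^{-u_t(k,\ell)}.$$

Each $u_t$ is a pseudometric, and $1\le\Phi_t(k)\le K$. The *weight* of step $t$ is

$$w_t=\frac1{\max(t,T_0)}+45\sum_{k,\ell}\frac{e^{-u_{t-1}(k,\ell)}}{\Phi_{t-1}(k)}\,h_t^2(k,\ell).\tag{1}$$

The sum measures how well the requested sensor separates pairs that earlier requests have left close.

**Theorem 2:** For every sequence of requests:

a) $\sum_tw_t\le N\nu^3$.

b) If $A$ is nonempty and $u_{t-1}\le1$ on $A\times A$, then $\frac1{|A|}\sum_{k,\ell\in A}h_t^2(k,\ell)\le\frac23w_t$.

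**Proof:** a) Fix $k$. For each $\ell$ we have $h_t^2=4\nu(u_t^2-u_{t-1}^2)$ and $u_t-u_{t-1}\le1$. When $u_{t-1}\le\log K$, it follows that

$$e^{-u_{t-1}}h_t^2\le8\nu(1+2\log K)(e^{-u_{t-1}}-e^{-u_t}).$$

Since $\sum_t(\Phi_{t-1}-\Phi_t)/\Phi_{t-1}\le\log K$, these terms contribute $O(\nu\log^2K)$. Using $\Phi\ge1$, the remaining terms contribute at most

$$4e\nu K\int_{\log K}^\infty2ue^{-u}\,du=O(\nu\log K).$$

Sum over $k$, and use $\sum_t1/\max(t,T_0)\le1+\log(T/T_0)$.

b) For any two $k\in A$, the probability vectors $e^{-u_{t-1}(k,\cdot)}/\Phi_{t-1}(k)$ agree within a factor $e^2$. Hence

$$w_t\ge45e^{-2}\min_\ell\sum_{k\in A}h_t^2(k,\ell).$$

By the triangle inequality, the left side of (b) is at most four times this minimum. Finally, $4e^2<30$. □

**The dwell rule:** Call step $t$ *strong* if $w_t>\nu^{-34}/2$, and *weak* otherwise.

- At a strong step, use sensor $j_t$ once and let $Y_t$ be its output.
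- At a weak step, put $b_t=\lfloor\nu^{-34}/w_t\rfloor\ge2$. With probability $(1+2\nu^{-4})/b_t$, use sensor $j_t$ for a dwell of length $b_t$. Otherwise make no observation.

If $\Pi$ is open loop, this rule involves no data. The next result holds however $Y_t$ is formed at weak steps.

**Theorem 3:** Under every hypothesis, outside a negligible event, there are at most $6N\nu^{37}$ dwells, and the number $\tau_t$ of observations made through step $t$ satisfies

$$\tau_t\le t+\nu^{-3}\max(t,T_0)\quad\text{for all }t.\tag{2}$$

**Proof:** The conditional probability of a dwell at step $t$ is at most $3\nu^{34}w_t$. Theorem 2a and Freedman's inequality (A-1) give the first claim.

Each step uses at most $1+2\nu^{-4}$ observations in conditional expectation. Let $x=2^iT_0$ with $i\ge0$. At weak steps $t\le x$ we have $b_t\le\nu^{-34}x$, and the conditional variances of these steps total at most $2\nu^{-34}x^2$. By (A-1), outside a negligible event,

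$$\tau_t\le(1+2\nu^{-4})t+\nu^{-4}x\quad\text{for all }t\le x.$$

Only $O(N)$ values of $x$ are needed. Choosing the least $x\ge t$ gives (2). □

## IV. Reduction to a Coupling Problem

**A reference distribution:** We define active sets $A_t$, distributions $\bar p_t$, and likelihood ratios $\Lambda_t(k)$ from the simulated outputs. Start with $\Lambda_0(k)=1$, and put

$$A_t=\Big\{k:\Lambda_{t-1}(k)>0,\ \sum_{r<t}g_{rk}\le\nu\Big\},\qquad \bar p_t=\frac{\sum_{k\in A_t}\Lambda_{t-1}(k)\,p_{tk}}{\sum_{k\in A_t}\Lambda_{t-1}(k)}.$$

For $k\in A_t$, let

$$g_{tk}=h^2(p_{tk},\bar p_t),\qquad \Lambda_t(k)=\Lambda_{t-1}(k)\,\frac{p_{tk}(Y_t)}{\bar p_t(Y_t)}.$$

For other $k$, let $g_{tk}=0$ and leave $\Lambda(k)$ unchanged. If $A_t$ is empty, take $\bar p_t=p_{t1}$. An output with $\bar p_t(y)=0$ can occur only after the true hypothesis has become inactive. In that case the simulation may continue arbitrarily.

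The sets $A_t$ decrease, and each update preserves $\sum_k\Lambda_t(k)$. Therefore

$$\Lambda_t(k)\le K,\qquad\sum_tg_{tk}\le\nu+2.\tag{3}$$

Let $P_k$ be the law of the record of $\Pi$ under $H_k$. Let $\bar P$ be its law when each $Y_t$ is drawn from $\bar p_t$. On the event $E_k=\{k\in A_{T'}\}$ we have $dP_k=\Lambda_{T'}(k)\,d\bar P$.

**Theorem 4:** $P_k(E_k^c)\le\sqrt K\,e^{-\nu/2}$.

**Proof:** While $k$ is active, $\sqrt{\bar p_t/p_{tk}}(Y_t)$ has conditional mean $1-g_{tk}/2$ under $P_k$. This is the eigenvalue computation of [1]. Thus $\Lambda_t(k)^{-1/2}\exp(\frac12\sum_{r\le t}g_{rk})$ is a supermartingale starting at one. By (3), it exceeds $K^{-1/2}e^{\nu/2}$ if $k$ becomes inactive. □

**Small and large outputs:** Fix a weak step. For $k\in A_t$ let $U_k=\sqrt{p_{tk}/\bar p_t}-1$, and let $U_0$ be the average of these functions, or zero if $A_t$ is empty. Put

$$\psi=U_0^2+\sum_{k\in A_t}(U_k-U_0)^2,\qquad\eta=\nu^{-30}.$$

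An output $y$ is *small* if $\psi(y)\le\eta$, and *large* otherwise. Let $\rho_t=\bar p_t(\text{large})$.

Associate with a small output the vector $Z\in\mathbb R^{K+1}$ given by

$$Z_0=2\log(1+U_0),\qquad Z_k=2\log(1+U_k)-Z_0\quad(k\in A_t),$$

with all other coordinates zero. Let $f_k$ be the sum of the coordinate vectors numbered $0$ and $k$. For active $k$,

$$f_k^{\mathsf T}Z=\log(p_{tk}/\bar p_t).$$

Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $Z$ under $\bar p_t(\cdot\mid\text{small})$. Write $\xi=Z-\mu_t$, and set

$$G_t=\sum_{\text{weak }r\le t}(1-\rho_r)\Sigma_r.$$

**Theorem 5:** At every weak step,

$$b_t\rho_t\le\nu^{-4},\qquad\|\xi\|\le6\sqrt\eta,\qquad\operatorname{tr}\Sigma_t\le18w_t.$$

For active $k$, also $g_{tk}\le2w_t$ and $|f_k^{\mathsf T}\mu_t|=O(\sqrt{g_{tk}w_t/\eta})$. On $E_k$,

$$f_k^{\mathsf T}(I+G_{T'})f_k=O(\nu).\tag{4}$$

**Proof:** Expectations here are under $\bar p_t$. For $k,\ell\in A_t$ and $r<t$ we have $h_r^2(k,\ell)\le2g_{rk}+2g_{r\ell}$. Hence Theorem 2b applies to $A_t$. Denote its left side by $D$. Then

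$$E\sum_{k\in A_t}(U_k-U_0)^2=D/2,\qquad EU_0^2\le\frac1{|A_t|}\sum_{k\in A_t}g_{tk}\le D,$$

where the last inequality uses convexity of $h^2$. So $E\psi\le w_t$. This gives $\rho_t\le w_t/\eta$ and $g_{tk}=EU_k^2\le2w_t$. On small outputs $\|Z\|^2\le9\psi$, which gives the bounds on $\xi$ and $\Sigma_t$.

Next, $EU_k=-g_{tk}/2$, and $|f_k^{\mathsf T}Z-2U_k|\le2U_k^2$ on small outputs. Applying Cauchy–Schwarz on the large outputs gives

$$(1-\rho_t)|f_k^{\mathsf T}\mu_t|\le3g_{tk}+2\sqrt{\rho_tg_{tk}}=O(\sqrt{g_{tk}w_t/\eta}).$$

Finally, (4) follows from $|f_k^{\mathsf T}Z|\le3|U_k|$ and (3). □

**Reading a dwell:** At a weak step put

$$q_t=\Big(\sum_{r=0}^{b_t-1}(1-\rho_t)^r\Big)^{-1}.$$

Theorem 5 gives $1\le q_tb_t\le1+2\nu^{-4}$. Using an extra coin, we can therefore arrange that a dwell is made and *accepted* with probability exactly $q_t$. The outputs of an accepted dwell are read in order, up to and including the first large one. All other outputs remain unread.

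If a large output is read, it becomes $Y_t$. Otherwise a small $Y_t$ must be manufactured. Let $n_t$ count the small outputs read, and let $n'_t\in\{0,1\}$ indicate that $Y_t$ is manufactured.

Let $Q$ be the law of the seed and the outputs read when every observation at step $t$ is drawn from $\bar p_t$. Under $Q$, the expected number of outputs read at a step is exactly one. Consequently large values of $Y_t$ occur with exactly their $\bar p_t$ probabilities, and, given the past,

$$En_t=En'_t=1-\rho_t.\tag{5}$$

Given $n_t$ and the large output, if any, the small outputs read are independent with law $\bar p_t(\cdot\mid\text{small})$.

**Conclusion:** It remains to manufacture small outputs that have the correct conditional law under $Q$, and whose vectors $\xi$ have nearly the same sum as those of the outputs read.

## V. Solution of the Coupling Problem

Put $m=\nu^4$, $\delta=\nu^{-12}$ and $\kappa=\nu^{-27}$. Let $\varphi_R$ be the density of $\mathcal N(0,R)$.

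**Withdrawals:** Let $W$ be a scalar Brownian motion on $[0,1]$. Any random element of a standard Borel space can be generated as a function of $W_1$, measurably in any parameters. Let $\zeta$ be a centered vector-valued function of that element, with all moments finite.

Consider the continuous martingale $M_r=E[\zeta\mid W_{r'},\,r'\le r]$. Stop it when the trace of its quadratic variation matrix reaches $\kappa$, or at time one. Denote the stopped value by $\hat\zeta$ and the stopped quadratic variation by $X$.

**Theorem 6:**

a) If $R\succeq2\kappa I$, then $E\,\varphi_{R-X}(x-\hat\zeta)=\varphi_R(x)$ for every $x$.

b) $\operatorname{Cov}\zeta-EX\succeq0$. The trace of this matrix and the probability that $\hat\zeta\ne\zeta$ are both at most $(\nu/\kappa)^\nu E\|\zeta\|^{2\nu}$.

**Proof:** See Appendix B. □

An *account* is a pair $(B,R)$ consisting of a vector and a matrix. To *withdraw* the random element, with *charge* $\zeta$, draw $W$ from the density

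$$\varphi_{R-X}(B-\hat\zeta)/\varphi_R(B)$$

relative to Wiener measure. Then replace $(B,R)$ by $(B-\hat\zeta,R-X)$. If $R\succeq2\kappa I$ fails, call the withdrawal *uncovered*, draw $W$ from Wiener measure, and leave the account unchanged.

Multiplying the displayed density by $\varphi_R(B)$ proves the following property.

(W) *If $B\sim\mathcal N(0,R)$ before a withdrawal, then $W$ has the Wiener law. Given $W$, the new vector $B$ is centered Gaussian with the new matrix $R$ as covariance.*

**Deposits:** An observed vector $\xi$ must be made Gaussian before it can be added to an account. Let $\xi'$ be an independent copy of $\xi$, and let $\gamma$ be an independent standard normal variable. Put $\chi=2/(E|\gamma|)^2=3.14\ldots$ and

$$\Gamma=\frac{|\gamma|}{E|\gamma|}(\xi-\xi'),\qquad S=\frac\chi2(\xi-\xi')(\xi-\xi')^{\mathsf T}.$$

Because $\xi-\xi'$ is symmetric, $\Gamma$ has law $\mathcal N(0,S)$ given $S$. Moreover,

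$$E[\Gamma-\xi\mid\xi]=0,\qquad ES=\chi\Sigma_t,\qquad\operatorname{Cov}(\Gamma-\xi)=(\chi-1)\Sigma_t.\tag{6}$$

The correction $\Gamma-\xi$ is too large to be supplied by fresh noise. Withdrawing it from the receiving account would make the deposit depend on that account's own contents. We therefore withdraw it from the preceding account in a chain.

**The procedure:** Keep accounts $(B_i,R_i)$ for $i=0,\dots,m$. Initially $R_i=\delta I$, and the $B_i$ are independent $\mathcal N(0,\delta I)$ vectors. At a weak step:

1. Add independent $\mathcal N(0,\delta(1-\rho_t)\Sigma_t)$ noise to each $B_i$. Add further independent $\mathcal N(0,\frac{\chi-1}m(1-\rho_t)\Sigma_t)$ noise to $B_0$. Add these covariances to the corresponding $R_i$.
2. Choose $i$ uniformly from $\{1,\dots,m\}$. Toss the dwell coins and determine $n_t$, $n'_t$ and the large output, if any.
3. Take the small outputs read, one at a time. For one with vector $\xi$, withdraw $(\xi',\gamma)$ from account $i-1$ with charge $\Gamma-\xi$. Add $(\Gamma,S)$ to account $i$.
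4. If $n'_t=1$, withdraw from account $i$ an output $Y_t$ with law $\bar p_t(\cdot\mid\text{small})$. Its charge is its own vector $\xi$.

Call the simulated outputs, coins, chosen indices and counts *public*. At any moment, let $\mathcal F_i$ be generated by:

- the public data;
- the paths withdrawn from account $i$ and the matrices deposited in it;
- all noise added to, small outputs deposited in, and paths withdrawn from accounts $i+1,\dots,m$.

Then $\mathcal F_0\supseteq\dots\supseteq\mathcal F_m$. Also, $\mathcal F_i$ determines $R_i$ and every $(B_{i'},R_{i'})$ with $i'>i$.

**Theorem 7:** Under $Q$, after each operation, $B_i$ has conditional law $\mathcal N(0,R_i)$ given $\mathcal F_i$, for every $i$. Each path withdrawn from account $i$ has the Wiener law given the preceding $\mathcal F_i$. The simulated record has law $\bar P$.

**Proof:** Use induction, treating a withdrawal and its deposit in operation 3 as one operation. Operations 1 and 2 preserve the claim, because they use fresh randomness whose law is public. The same holds for revealing the next small output in operation 3.

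Now consider a withdrawal from account $a$.

For $i<a$, the path is drawn with fresh randomness from a law determined by $\mathcal F_i$. It therefore carries no further information about $B_i$.

For $i=a$, apply (W) conditionally on $\mathcal F_a$.

For $i>a$, condition on $\mathcal F_a$ as it was before the operation. This determines $B_i$ and contains $\mathcal F_i$. By (W), the output $Y_t$ in operation 4, or the triple $(\xi,\xi',\gamma)$ in operation 3, has its prescribed law. That law is public, so the output or triple is independent of $B_i$ given $\mathcal F_i$. If account $i$ receives a deposit, only $S$ is added to $\mathcal F_i$. Given $S$, the deposit $\Gamma$ is $\mathcal N(0,S)$ and independent of the old $B_i$. This completes the induction.

Manufactured outputs thus have the prescribed law given the public past. Together with (5) and the exact probabilities of large outputs, this gives $Y_t$ the conditional law $\bar p_t$. □

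**Theorem 8:** Outside a $Q$-negligible event, every withdrawal is covered and has $\hat\zeta=\zeta$, and at the end

$$R_i\preceq\big(2\delta+\tfrac3m\mathbf 1_{\{i=m\}}\big)(I+G_{T'})\quad\text{for all }i.\tag{7}$$

**Proof:** By Theorem 5, both kinds of charge satisfy

$$E\|\zeta\|^{2\nu}\le(O(\nu))^\nu\eta^{\nu-1}w_t,$$

where in operation 3 we also average over $\xi$. Since $\nu^2\eta/\kappa=1/\nu$, the bound in Theorem 6b is at most $e^{-\nu}w_t$. A step has at most two withdrawals in expectation, and $\sum w_t\le N\nu^3$. By Markov's inequality, outside a negligible event, $\hat\zeta=\zeta$ always holds and the deficits $\operatorname{Cov}\zeta-EX$ have total trace at most $\nu^{-13}$.

For symmetric matrices during step $t$, write $F\approx F'$ if

$$\pm(F-F')\preceq O(\nu^{-13})(I+G_t).$$

We apply the matrix inequality (A-2) at two levels, discarding $O(m)$ negligible events.

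First fix $i\ge1$, and apply it to $n_t\Sigma_t$ and to $n'_t\Sigma_t$, each multiplied by the indicator that $i$ is chosen. These matrices have norm $O(\nu^{-34})$. By (5), their conditional means are $(1-\rho_t)\Sigma_t/m$. Thus the sum of the matrices $\Sigma$ over deposits into account $i$ is $\approx G_t/m$, and so is the sum over outputs manufactured from it. This also holds partway through a step, since a whole step contributes norm $O(\nu^{-34})$.

Second, apply it in the filtration $\mathcal F_i$ to each kind of transaction on account $i$. The matrices $S$ and $X$ have norm $O(\kappa)$. Theorem 7 and (6) give their conditional means, up to the deficits bounded above. At every moment the totals are as follows.

| Transaction | Accounts | Total matrix |
|---|---|---|
| Deposits | $1,\dots,m$ | $\approx\chi G_t/m$ |
| Withdrawals in operation 3 | $0,\dots,m-1$ | $\approx(\chi-1)G_t/m$ |
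| Withdrawals in operation 4 | $1,\dots,m$ | $\approx G_t/m$ |

These totals count $X$ even for uncovered withdrawals. Adding the noise covariances shows that, until the first uncovered withdrawal,

$$R_i\approx\delta(I+G_t)+\mathbf 1_{\{i=m\}}\frac{\chi-1}mG_t.$$

Since $\delta=\nu^{-12}$, this implies $R_i\succeq\frac\delta2I\succeq2\kappa I$. Hence no withdrawal is uncovered, and (7) follows. □

**Comparison of likelihoods:** Let $L_k$ be the product of $p_{tk}/\bar p_t$ over all outputs read, including those at strong steps.

**Theorem 9:** Outside a $Q$-negligible event, $L_k\ge e^{-O(1/\nu)}\Lambda_{T'}(k)$ on $E_k$.

**Proof:** Strong steps and large outputs contribute identical factors to the two products. Let $\Xi$ be the sum of the initial vectors and all added noise. Each execution of operation 3 increases $\sum_iB_i$ by $\xi$ on the event of Theorem 8, so at the end

$$\sum_iB_i=\Xi+\sum_{\text{read}}\xi-\sum_{\text{manufactured}}\xi.$$

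On $E_k$, the logarithms of the remaining factors therefore differ by

$$\sum_if_k^{\mathsf T}B_i-f_k^{\mathsf T}\Xi+\sum_t(n_t-n'_t)f_k^{\mathsf T}\mu_t.\tag{8}$$

We bound each term outside a negligible event.

By Theorem 7, $|f_k^{\mathsf T}B_i|\le(\nu f_k^{\mathsf T}R_if_k)^{1/2}$ except with probability $2e^{-\nu/2}$. By (4) and (7), the first term is then

$$O\big(m\nu\sqrt\delta+\nu/\sqrt m\big)=O(1/\nu).$$

For the other two terms, stop the sums when $k$ becomes inactive. The second is a martingale with conditionally Gaussian increments and total conditional variance $O((m\delta+1/m)\nu)=O(\nu^{-3})$. It exceeds $1/\nu$ in absolute value with probability at most $2e^{-c\nu}$.

The third is a martingale by (5). By Theorem 5, its increments are $O(b_tw_t/\eta)=O(\nu^{-4})$. Since $E(n_t-n'_t)^2\le2b_t$, their conditional variances are $O(\nu^{-4}g_{tk})$, with total $O(\nu^{-3})$. By (A-1), this term also exceeds $1/\nu$ in absolute value with probability at most $2e^{-c\nu}$. □

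**Theorem 10:** $\Pi$ and $\Pi^\circ$ are within Le Cam distance $O(1/\nu)$, with $Y_1,\dots,Y_{T'}$ as the simulation of $\Pi$.

**Proof:** Let $P_k^\circ$ be the law of the seed and the outputs read under $H_k$. The procedure does not depend on $k$, so $P_k^\circ\ge L_kQ$ as measures.

Let $Q_k$ be the measure $\Lambda_{T'}(k)Q$, restricted to the part of $E_k$ where the conclusion of Theorem 9 holds. By (3) and Theorems 4, 7 and 9, its mass is $1-O(1/\nu)$. Also,

$$P_k^\circ\ge e^{-O(1/\nu)}Q_k.$$

The marginal of $Q_k$ on simulated records is at most $P_k$. Hence the simulated record has law within $O(1/\nu)$ of $P_k$.

Conversely, given a record of $\Pi$, draw a seed and outputs read from their conditional law under $Q$ given that simulated record. Under $H_k$ the resulting law dominates $Q_k$, so it is within $O(1/\nu)$ of $P_k^\circ$. Fill in the unread outputs with independent samples from $\bar p_t$.

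To bound the last error, let $o_t$ count the unread outputs at a weak step. For active $k$,

$$p_{tk}(\text{large})\le2\rho_t+2g_{tk}=O(\nu^{-4}/b_t).$$

Thus, under $H_k$ and given the past,

$$Eo_t\le1+2\nu^{-4}-q_tb_t\big(1-O(\nu^{-4})\big)=O(\nu^{-4}).$$

Unread outputs influence nothing else, so they are conditionally independent with laws $p_{tk}$. Squared Hellinger distance is subadditive over products. On $E_k$, replacing these outputs therefore costs at most $(E\sum_to_tg_{tk})^{1/2}=O(\nu^{-3/2})$ in total variation. □

**Proof of Theorem 1:** It remains to remove the excess time in (2). Let $\Pi$ now be the policy in Theorem 1, with record laws $P_k$.

Form $\Pi'$ by skipping each observation independently with probability $\nu^{-2}$. Replace a skipped output by a sample from $\hat p_t$, the conditional law of the next output under $\frac1K\sum_\ell P_\ell$. Under $H_k$, compare the true record, together with independent skip coins, to the padded record together with its skip coins. The Kullback–Leibler divergence is

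$$\nu^{-2}E_k\sum_t\mathrm{KL}(p_{tk}\|\hat p_t)=\nu^{-2}\,\mathrm{KL}\Big(P_k\,\Big\|\,\frac1K\sum_\ell P_\ell\Big)\le\nu^{-2}\log K.$$

The random numbers used for padding can be regenerated from the padded record without knowing $k$. By Pinsker's inequality, $\Pi$ and $\Pi'$ are within Le Cam distance $\sqrt{\log K}/\nu$.

Given its seed, $\Pi'$ is deterministic with some horizon $T'\le T$. Apply the preceding construction to it.

Fix $t$ and put $x=\max(t,T_0)$. Let $z_x$ count the skips among the first $x$ steps of $\Pi$. By (2), simulating these steps takes at most $x-z_x+\nu^{-3}x$ observations. If $x<\nu^3$, the number of observations is at most $x$ because it is an integer. For larger $x$, Chernoff's bound gives

$$\Pr\{z_x<\nu^{-3}x\text{ for some }x\ge\nu^3\}\le\sum_{x\ge\nu^3}e^{-x/(8\nu^2)},$$

which is negligible.

Define $\Pi^*$ by halting before any dwell that would exceed the deadline in (c) or bring the number of dwells above $6N\nu^{37}$. After a halt, complete the simulated record arbitrarily. Then (a) and (c) always hold, and halting is negligible by Theorem 3 and the last display.

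The total distance is $O(\sqrt{\log K}/\nu)\le\epsilon$, which proves (b). If $\Pi$ is open loop, the weights, dwells and halting time depend only on its schedule, the coins and the $\alpha_j(k,\ell)$. This proves (d). □

## VI. Examples

**Search:** Let sensor $j$ report without noise whether $H_j$ is true. Using each sensor once identifies the hypothesis. A deterministic policy with $s$ dwells tests at most $s$ hypotheses along its path of negative answers, and it makes the same decision under all the others. Its success probability under the uniform prior is at most $(s+1)/K$. Averaging over the seed gives the same bound for randomized policies.

Thus Theorem 1 cannot hold with fewer than $(1-\epsilon)K-1$ dwells.

**Intermittent sensors:** For Gaussian sensors with hypothesis-independent covariances, one spectral sparsifier serves every decision problem. This fails in general.

Take one sensor for each $x\in\{\pm1\}^K$. Under $H_k$ it reports $x_k$ with probability $2^{-K}$ and is otherwise silent. Let $\Pi$ use each sensor three times, so $T=3\cdot2^K$.

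**Theorem 11:** For every integer $a\ge1$ there is $c_a>0$ such that the following holds for large $K$. For every set $J$ of at most $e^{c_aK}$ of these sensors, there is a decision problem with uniform prior and loss in $\{0,1\}$ in which:

- $\Pi$ has risk at most $0.06$;
- every policy with horizon $aT$ that uses only $J$ has risk at least $0.4$.

**Proof:** Put $n=30a$. A *cell* is the set of hypotheses consistent with at most $n$ specified reports from sensors in $J$. There are at most $(2|J|+1)^n$ cells. Allow as decisions those $d\in\{\pm1\}^K$ for which

$$\Big|\sum_{k\in F}d_k\Big|\le2^{-n}K/10\quad\text{for every cell }F.$$

The loss under $H_k$ is one if $d_k=-1$, and zero otherwise. By Hoeffding's inequality, the fraction of excluded vectors is at most

$$2(2|J|+1)^n\exp(-4^{-n}K/200).$$

This is below $0.01$ when $c_a$ is small and $K$ is large.

With probability at least $1-e^{-3}>0.95$, $\Pi$ receives a report. A randomly chosen reporting sensor $x$ is uniform on $\{\pm1\}^K$. The decision $x_kx$ is then allowed with probability at least $0.99$, and it has loss zero.

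For a policy confined to $J$, the times at which reports occur are independent of the hypothesis and the seed. With probability at least $0.9$ there are at most $n$ of them. Condition on such a set of times and on the seed. The policy then partitions the hypotheses into at most $2^n$ cells and makes one decision on each. The average of $d_k$ at the true hypothesis is at most $0.1$, so the conditional risk is at least $0.45$. □

## VII. Summary and Future Directions

For $K$ hypotheses and stationary, conditionally independent sensors, we have shown that:

a) every open loop schedule has a randomized equivalent, up to $\epsilon$, with nearly linearly many sensors and no more observations;

b) every feedback policy has such an equivalent with nearly linearly many dwells;

c) simulation without delay is possible when $K$ is replaced by $K+\log T$ in the bound;

d) linear growth in $K$ is necessary, and no fixed subexponential set of sensors serves all decision problems in general.

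An open loop user need not implement the accounts. It suffices to compute (1), at a cost of $O(K^2)$ operations per step, sample the dwells, and apply Bayes' rule to the real data.

Several questions remain.

a) *Sharp size.* The exponent 37 has not been optimized, and the stated bound is not of practical size. We do not know whether $O(K)$ dwells suffice for fixed $\epsilon$.

b) *Computation.* The theorem compresses a given policy. It does not find an optimal one, and we give no running time for the feedback simulation.

c) *Time variation.* A dwell repeats a measurement under unchanged statistics. Nonstationary sensors and dynamic hypotheses, both considered in [1], require a different argument.

## APPENDIX A: MARTINGALE INEQUALITIES

Let $M_n$ be a real martingale starting at zero, with increments bounded in absolute value by $\beta$ and total conditional variance at most $V$. Freedman's inequality [15, Theorem 1.1] gives

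$$\Pr\{\max_n|M_n|\ge x\}\le2\exp\Big(-\frac{x^2}{2V+2\beta x/3}\Big).\tag{A-1}$$

Let $X_r$ be adapted matrices of order $K+1$ with $0\preceq X_r\preceq\beta I$, and let $\bar X_r$ be their conditional means. For $0<\lambda\le1$, with probability at least $1-2(K+1)e^{-\lambda^2/\beta}$,

$$\pm\sum_{r\le n}(X_r-\bar X_r)\preceq\lambda\Big(I+\sum_{r\le n}\bar X_r\Big)\quad\text{for all }n.\tag{A-2}$$

We use this with $\lambda=\nu^{-13}$ and $\beta=O(\nu^{-27})$.

To prove it, put $\theta=\lambda/\beta$. The bound $e^x\le1+x+x^2$ on $[-1,1]$ and operator monotonicity of the logarithm give

$$\log E[e^{\pm\theta X_r}\mid\text{past}]\preceq\theta(\pm1+\lambda)\bar X_r.$$

For fixed symmetric $F$ and random symmetric $X$, one has $E\operatorname{tr}e^{F+X}\le\operatorname{tr}\exp(F+\log Ee^X)$ [15, Corollary 1.5]. Hence

$$\operatorname{tr}\exp\Big(\pm\theta\sum_{r\le n}(X_r-\bar X_r)-\theta\lambda\sum_{r\le n}\bar X_r\Big)$$

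is a supermartingale starting at $K+1$. It exceeds $e^{\theta\lambda}$ whenever the corresponding inequality in (A-2) fails. The maximal inequality completes the proof. □

## APPENDIX B: PROOF OF THEOREM 6

a) For a real vector $\theta$, the process $\exp(\mathrm i\theta^{\mathsf T}M_r+\frac12\theta^{\mathsf T}\langle M\rangle_r\theta)$ is a local martingale, bounded up to the stopping time. Therefore

$$E\exp\big(\mathrm i\theta^{\mathsf T}\hat\zeta-\tfrac12\theta^{\mathsf T}(R-X)\theta\big)=\exp\big(-\tfrac12\theta^{\mathsf T}R\theta\big).$$

The two densities in (a) thus have the same Fourier transform. Both are continuous, since $R-X\succeq\kappa I$, so they agree everywhere.

b) We have $\operatorname{Cov}\zeta=E\langle M\rangle_1\succeq EX$. Let $V_r=\operatorname{tr}\langle M\rangle_r$. Its moments are finite by the Burkholder–Davis–Gundy inequality. Given the path up to time $r$, the conditional mean of $V_1-V_r$ is at most that of $\|\zeta\|^2$. As in the Garsia–Neveu lemma,

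$$EV_1^\nu=\nu E\int_0^1(V_1-V_r)\,d(V_r^{\nu-1})\le\nu E\big[\|\zeta\|^2V_1^{\nu-1}\big].$$

Hölder's inequality gives $EV_1^\nu\le\nu^\nu E\|\zeta\|^{2\nu}$. Finally,

$$\Pr\{\hat\zeta\ne\zeta\}\le\Pr\{V_1\ge\kappa\},\qquad\operatorname{tr}(\operatorname{Cov}\zeta-EX)=E(V_1-\kappa)_+,$$

and both are at most $E(V_1/\kappa)^\nu$ because $\kappa\le1$. □
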